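\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}

\title{Counting Epidemic Waves with Peaks of the Log-Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarker, Jadbabaie and Shah model epidemic case counts as a sum of $r$ Gaussian curves. They separate the curves by cutting the time axis at $r-1$ peaks of the second difference of the log counts. We ask how many such peaks there can be, and what their heights reveal. If the curves have a common width, we show that there are at most $r-1$ peaks, however much the curves overlap. In general the sharp bound is $2r-m-1$, where $m$ is the number of curves of greatest width. For a common width we also prove a converse: every alternating list of $r-1$ peak heights and $r-2$ valley heights above the level of a single curve is attained by the log-curvature of exactly one mixture of $r$ curves, up to a time shift and an exponential factor. Finally, counting prominent peaks gives a lower bound on $r$ that is valid for every realization of bounded noise. For separated curves of common width, this bound equals $r$ at noise levels up to $6\%$.
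\end{abstract}

\section{Introduction}
\label{s:intro}

Describing an epidemic as a series of waves requires a way to count them. The local maxima of the case counts are a poor guide, since overlapping waves often merge into one hump. A more sensitive signal is the growth rate, which falls while one wave dominates and falls more slowly, or rises, as the next takes over.

\citet{sarker} build a learning algorithm on this signal. Their model for the observed counts is
\begin{equation}
\label{eq:model}
N(t)=F(t)(1+\varepsilon_t),\qquad
F(t)=\sum_{k=1}^r e^{-a_kt^2+b_kt+c_k}=\sum_{k=1}^r M_ke^{-a_k(t-C_k)^2},
\end{equation}
where $|\varepsilon_t|\le\delta<1$. We take the curvatures $a_k$ to be positive and the pairs $(a_k,b_k)$ to be distinct, and we call $F$ a \emph{mixture} with $r$ components. In their network model, a community that keeps a fraction $\gamma$ of its contacts at each step produces the curvature $\frac12\log(1/\gamma)$. A common pruning rate therefore gives a common curvature.

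For a positive function $G$ and a lag $h>0$, write
\[
S_h^G(t)=\log G(t+h)-2\log G(t)+\log G(t-h),\qquad t\in h\Z .
\]
The continuous counterpart of $S_h^F$ is the \emph{log-curvature} $\kappa=(\log F)''$. Algorithm~1 of \citet{sarker} locates $r-1$ peaks of $S_1^N$ and fits one component to each of the resulting intervals. It is analyzed for two well-separated components. The design presumes that $r$ waves leave $r-1$ peaks, which raises a question that does not seem to have been studied: \emph{which patterns of peaks can a mixture with $r$ components produce?}

Section~\ref{s:background} reviews related work. In Section~\ref{s:count} we find the largest possible number of peaks for every list of curvatures, with no assumption on the centers or heights. Overlap never creates extra peaks, but unequal widths can double their number. In Section~\ref{s:heights} we show that, for a common curvature and a full set of peaks, the peak and valley heights can be chosen freely and then determine the mixture up to its symmetries. Section~\ref{s:noise} treats noisy data, and Section~\ref{s:conclusions} concludes. The proofs sketched in the text are given in full in the appendices.

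\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We prove the sharp bound $2r-m-1$ on the number of peaks of $\kappa$, and of $S_h^F$ at every lag. As a special case, the Fisher information of a natural exponential family on any $r$ points of the line has at most $r-1$ local maxima.
\item We show that the $2r-3$ critical values of $\kappa$, together with three parameters for the symmetries, are global coordinates on the mixtures of a given common curvature that have $r-1$ peaks.
\item We obtain a lower bound on $r$ from noisy counts that requires no fitting. It is exact for separated waves of common curvature, with a noise tolerance that does not depend on $r$.
\end{itemize}

\section{The Shape of a Mixture}
\label{s:background}

We first fix how peaks are counted. Let $Q$ be a real function on a subset of $\R$, and let $\eta\ge0$. We write $P_\eta(Q)$ for the supremum of those $p\ge0$ for which the domain contains points $u_0<v_1<u_1<\dots<v_p<u_p$ with
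\[
Q(v_i)>\max\{Q(u_{i-1}),Q(u_i)\}+\eta,\qquad i=1,\dots,p .
\]
The number of \emph{peaks} of $Q$ is $P(Q)=P_0(Q)$. For a smooth function on $\R$ with finitely many critical points, this is the number of local maxima.

\subsection{Modes and Crossings}

A univariate mixture of $r$ Gaussians has at most $r$ modes \citep{silverman,carreira}. The multivariate problem is still being studied; see \citet{amendola} for recent progress. \citet{kalai} bound the number of zeros of a signed sum of Gaussians by adding the narrowest component as a spike and then smoothing. We borrow this order of induction. Crossings with a single Gaussian and failures of log-concavity have both been used to detect mixing \citep{roeder,walther}.

The bounds on modes and crossings concern expressions that are linear in $F$, and they do not control the peaks of $\kappa$. The equation $\kappa'=0$ reads
\[
F^2F'''-3FF'F''+2(F')^3=0 .
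\]
Even for a common curvature, the left side has on the order of $r^3$ exponential terms, so counting terms gives only a cubic bound.

\subsection{Variances of Exponential Families}

If every $a_k$ equals $a$, then
\begin{equation}
\label{eq:V}
\kappa=V-2a,\qquad V=(\log f)'',\qquad f(t)=\sum_{k=1}^re^{b_kt+c_k}.
\end{equation}
Here $V(t)$ is the variance of the law that gives $b_k$ the probability $e^{b_kt+c_k}/f(t)$. It is also the Fisher information of this family of laws. For $r\ge2$, $V$ is positive and tends to $0$ at $\pm\infty$.

The closest results we know concern three equally spaced points. \citet{akkermans} show that the information function of a three-category partial credit item has one or two maxima, and they determine when each case occurs. \citet{atouani} analyze the sign of $V'$ for the same supports, and for uniform weights on an arithmetic progression, in order to compute sub-Gaussian constants. Both works rely on explicit formulas.

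\subsection{Variation Diminishing and Prescribed Extrema}

Our tools are classical. We use the generalized Rolle theorem of \citet{polya}, Laguerre's rule of signs for Laplace transforms \citep[see][]{karlin}, and the subdivision argument of \citet{lane}. We include short proofs of the forms we need. One step shows that Gaussian smoothing cannot add sign changes to the third derivative of a logarithm. This step is an integral counterpart of the inflection diminishing property of totally positive matrices \citep{goodman,carnicer}. Preservation of the sign of that derivative also appears in work on the GHS inequality \citep{ellis}.

The model for Section~\ref{s:heights} is the theorem of \citet{davis}. It states that a real polynomial whose critical points are all real can be given any alternating critical values, and is then unique up to an increasing affine change of variable. \citet{farkas} and \citet{nikiforova} prove theorems of this kind for sums of translates of concave kernels. We follow the usual strategy for such results, which is to show that a map is proper and locally invertible. Our function $V$ belongs to neither class, so these properties need their own proofs.

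\section{Counting Peaks}
\label{s:count}

We begin with two simple cases that suggest the answer, and then state the bound.

\subsection{Intuition: Two Components}

For two components of common curvature $a$ with $C_1<C_2$, a direct computation gives
\begin{equation}
\label{eq:two}
\kappa(t)=-2a+\frac{d^2}{4}\sech^2\frac{d(t-t_1)}{2},\qquad d=2a(C_2-C_1),
\end{equation}
where $t_1$ is the time at which the components are equal. Thus $\kappa$ has exactly one peak, even when $F$ is unimodal.

Unequal curvatures behave differently. For $F(t)=e^{-at^2}(1+e^{-t^2})$, the function $\kappa+2a$ equals $-1$ at the origin, is positive for large $|t|$, and tends to $0$. So $\kappa$ has a peak on each side of the narrow component.

\subsection{Intuition: Multiple Components}

If one component dominates at almost every time, then $\log F$ is close to the upper envelope of $r$ parabolas. Each corner of the envelope produces a peak. The $m$ widest parabolas form at most $m-1$ corners among themselves, and each narrower parabola can add two more.

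This picture gives no upper bound when many components are of comparable size. In that case the envelope is a poor approximation, and components that never dominate can still bend $\kappa$. The next theorem shows that the count from the envelope is nevertheless the true maximum.

\subsection{The Sharp Bound}

\begin{theorem}[Peak Count]
\label{thm:count}
Let $F$ be a mixture with $r$ components, of which exactly $m$ have the smallest curvature. Then, for every $h>0$,
\[
P(\kappa)\le 2r-m-1\qquad\text{and}\qquad P(S_h^F)\le 2r-m-1 .
\]
For every $h>0$ and every list of curvatures $a_1,\dots,a_r$, some mixture with these curvatures attains both bounds.
\end{theorem}

\begin{proof}
(Sketch; see Appendix~\ref{a:count}.) For a common curvature, $-f^3V'$ is the Wronskian of $f$, $f'$ and $tf$. These functions lie in the $2r$-dimensional space spanned by $e^{b_kt}$ and $te^{b_kt}$. Because the weights of the mixture are positive, $f$ and $f'$ extend to a basis whose initial Wronskians never vanish. Rolle's theorem then allows $V'$ at most $2r-3$ zeros.

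Narrower components are added in order of decreasing width. Each enters as a thin cubic spline bump in the logarithm, which adds at most four sign changes to the third derivative. Gaussian smoothing then restores the correct widths and adds none. Sampling on a grid also adds none.
\end{proof}

\noindent\textbf{Interpretation.}\quad
For a common curvature the bound is $r-1$. If the algorithm of \citet{sarker} finds $r-1$ peaks in noiseless data, then it has found all of them. By \eqref{eq:V}, the same bound holds for the Fisher information of any natural exponential family on $r$ points. In particular, the information function of a partial credit item with $r$ categories has at most $r-1$ maxima, which extends the bound of \citet{akkermans} from $r=3$ to every $r$.

If one component is strictly the widest, the bound is $2r-2$, and it is attained however close the curvatures are. A single component may then dominate on several disjoint intervals, so the intervals between peaks need not correspond to distinct waves.

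\section{Recovering a Mixture from its Peaks and Valleys}
\label{s:heights}

We now fix a common curvature $a$ and take $r\ge2$. The transformations
\begin{equation}
\label{eq:sym}
F(t)\longmapsto e^{\alpha+\beta t}F(t-t_0)
\end{equation}
preserve this class of mixtures and only translate $\kappa$. After removing them, $2r-3$ of the $2r$ parameters remain. A log-curvature with $r-1$ peaks has $r-2$ valleys between them, so it also has $2r-3$ critical values. These two lists of numbers carry the same information.

\begin{theorem}[Prescribed Peaks and Valleys]
\label{thm:heights}
Fix $a>0$ and $r\ge2$. Suppose we are given
\begin{enumerate}
\item numbers $z_1>z_2<z_3>\dots<z_{2r-3}$, all greater than $-2a$;
\item real numbers $t^*$, $y_0$ and $y_1$.
\end{enumerate}
Then there is exactly one mixture $F$ with $r$ components of curvature $a$ whose log-curvature has critical points $t_1<\dots<t_{2r-3}$ satisfying
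\[
\kappa(t_j)=z_j\quad(1\le j\le 2r-3),\qquad
t_1=t^*,\qquad \log F(t_1)=y_0,\qquad (\log F)'(t_1)=y_1 .
\]
The function $\kappa$ has no other critical points. The parameters of $F$, ordered by their centers, are real-analytic functions of the given numbers.
\end{theorem}

\begin{proof}
(Sketch; see Appendix~\ref{a:heights}.) We study the map from parameters to the prescribed numbers. A perturbation that fixes every critical value to first order produces a Wronskian with too many zeros, unless it comes from \eqref{eq:sym}. Hence the map is locally invertible. It is proper, since a degenerate limit would have $r-1$ peaks and fewer than $r$ components. Its domain is connected, since running the heat equation backward on $f$ eventually produces $r-1$ peaks and never loses them. The set of prescribed numbers is convex, so the map is a bijection.
\end{proof}

In particular, the heights of the peaks and valleys determine the time intervals between them. The theorem also identifies what the heights say about the pruning rate when $a$ is unknown.

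\begin{corollary}
\label{cor:gamma}
Let $z_1>z_2<\dots<z_{2r-3}$ be real numbers and let $0<\gamma<1$. They are the successive critical values of $\kappa$ for some mixture of common curvature $\frac12\log(1/\gamma)$ if and only if $\log\gamma<\min_jz_j$. In that case the least possible number of components is $r$.
\end{corollary}

\begin{proof}
A single component has constant $\kappa$. With two or more components, \eqref{eq:V} gives $\kappa>-2a=\log\gamma$, so the condition is necessary. Theorem~\ref{thm:heights} shows that it is sufficient with $r$ components. Since $\kappa$ tends to $-2a$ at $\pm\infty$, the given values force $r-1$ peaks, and Theorem~\ref{thm:count} rules out fewer components.
\end{proof}

\noindent\textbf{Example.}\quad
For $r=2$, equation \eqref{eq:two} gives $z_1=a^2(C_2-C_1)^2-2a$, so the height of the peak determines the distance between the waves. For $r=3$, take $f(t)=w+2\cosh(dt)$ with $w>4$ and $d>0$. Then $V$ has two peaks of height $d^2w^2/(4(w^2-4))$ and a valley of height $2d^2/(w+2)$. The ratio of these heights is $w^2/(8(w-2))$, which increases from $1$ to $\infty$. By uniqueness, every mixture of three components with a common curvature and two equal peaks has this symmetric form, up to \eqref{eq:sym}.

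\section{Counting Waves from Noisy Data}
\label{s:noise}

Noise creates small peaks, so we count only those that it cannot explain. For a positive integer $h$, put
\[
\lambda=\log\frac{1+\delta}{1-\delta},\qquad \widehat p_h=P_{4\lambda}(S_h^N),
\]
where $S_h^N$ is restricted to the grid points at which it can be computed from the observations.

\begin{theorem}[Counting with Bounded Noise]
\label{thm:noise}
In the model \eqref{eq:model}, $\widehat p_h\le 2r-m-1$ for every $h$ and every realization of the noise. Suppose in addition that the components have a common curvature $a$, and that
\begin{enumerate}
\item $C_{k+1}-C_k\ \ge\ 4h\ \ge\ 2\sqrt{\dfrac1a\log\dfrac{5\max_jM_j}{\min_jM_j}}$ for $1\le k<r$;
\item $N$ is observed at every integer in $[C_1-3h/2,\ C_r+3h/2]$;
\item $\delta\le0.06$.
\end{enumerate}
Then $\widehat p_h=r-1$.
\end{theorem}

\begin{proof}
The numbers $\log(1+\varepsilon_t)$ lie in an interval of length $\lambda$, so $|S_h^N-S_h^F|\le2\lambda$. Hence $\widehat p_h\le P(S_h^F)$, and Theorem~\ref{thm:count} gives the first claim.

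For the second claim we may assume $r\ge2$. Let $g_k$ be the $k$th component, and put $D=S_h^F+2ah^2$ and $q=e^{-4ah^2}$. Condition~1 gives $q\le1/5$ and $M_j/M_k\le1/(5q)$. Write $i=|j-k|\ge1$, so that $|C_j-C_k|\ge4hi$. Then
\begin{align}
g_j(t)/g_k(t)&\le q^{4i^2-1}/5 &&\text{if $C_k$ lies between $C_j$ and $t$,}\label{eq:far}\\
g_j(t)/g_k(t)&\le q^{i(4i-3)-1}/5 &&\text{if $|t-C_k|\le3h/2$.}\label{eq:near}
\end{align}
Summed over $i\ge1$, the right sides are less than $0.002$ and $0.201$, respectively. Therefore $1\le F/g_k<1.21$ within distance $3h/2$ of $C_k$. Let $u_k$ be a grid point nearest to $C_k$. Since $D$ is the second difference of $\log(F/g_k)$, we get $D(u_k)<2\log1.21<\log1.5$.

Next let $v_k$ be a grid point nearest to the time at which $g_k=g_{k+1}$. That time differs from $(C_k+C_{k+1})/2$ by
\[
\frac{|\log(M_k/M_{k+1})|}{2a(C_{k+1}-C_k)}<\frac h2 .
\]
So $C_k+h<v_k<C_{k+1}-h$, and in particular $u_k<v_k<u_{k+1}$. Put $\pi_j=g_j(v_k)/F(v_k)$ and $x=(b_{k+1}-b_k)h$. Since $b_j=2aC_j$, we have $x\ge8ah^2\ge2\log5$. By \eqref{eq:far}, $\pi_k+\pi_{k+1}>0.99$. Also $|\log(\pi_{k+1}/\pi_k)|\le x/2$, so $4\pi_k\pi_{k+1}\ge0.98/\cosh^2(x/4)$. It follows that
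\[
e^{D(v_k)}=\sum_{i,j}\pi_i\pi_je^{(b_i-b_j)h}
\ge1+4\pi_k\pi_{k+1}\sinh^2\frac x2
\ge1+0.98\cdot4\sinh^2\frac x4
\ge1+0.98\cdot3.2>4 .
\]
Thus $S_h^F(v_k)$ exceeds both $S_h^F(u_k)$ and $S_h^F(u_{k+1})$ by more than $\log(8/3)>0.98$. Condition~3 gives $8\lambda<0.97$, so the corresponding gaps for $S_h^N$ exceed $4\lambda$. Condition~2 ensures that all these values are observed. Hence $\widehat p_h\ge r-1$.
\end{proof}

\noindent\textbf{Interpretation of Assumptions.}\quad
The first claim gives $r\ge1+\widehat p_h/2$ in general, and $r\ge1+\widehat p_h$ for a common curvature. It holds for all lags at once, so $h$ may be chosen after seeing the data. Up to the rounding of $h$, Condition~1 follows from the separation assumed for two components in Theorem~3.1 of \citet{sarker}. That theorem uses lag one and also estimates heights and centers; its worked example allows noise of about $0.02\%$. Our larger tolerance comes from the longer lag, which amplifies the peaks without amplifying the noise.

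\medskip
\noindent\textbf{Example.}\quad
Take $a=0.0005$, heights between $250{,}000$ and $300{,}000$, and centers at least $120$ days apart. Then Condition~1 holds with $h=30$. If the record extends $45$ days beyond the first and last centers, any number of such waves is counted correctly under $6\%$ noise.

\medskip
\noindent\textbf{Limitations.}\quad
Without a lower bound on the heights, the data cannot give an upper bound on $r$, since a small component can hide in the noise. Theorem~\ref{thm:heights} concerns the noiseless function $\kappa$, and we have not quantified the stability of the inverse map when a peak and a neighboring valley nearly merge.

\section{Conclusions}
\label{s:conclusions}

For waves of a common width, the rule that $r$ waves leave $r-1$ peaks is an exact upper bound at every degree of overlap. When the bound is attained, the peak and valley heights obey only the obvious inequalities and determine the mixture up to its symmetries. For unequal widths, each wave narrower than the widest can contribute two peaks, and a method that segments an epidemic at these peaks should allow for this.

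The heights cannot remain free in general. With distinct widths and $r\ge3$, there can be $4r-5$ critical values but only $3r-3$ parameters after removing \eqref{eq:sym}. We leave open which lists of heights occur in that case.

\appendix

\section{Proof of Theorem \ref{thm:count}}
\label{a:count}

The proof has three preparatory parts: a zero count for a common curvature, a smoothing lemma, and a sampling lemma.

For a real function $Q$ on a subset of $\R$, let $\SC(Q)$ be the supremum of those $n$ for which $Q$ takes nonzero values of alternating sign at $n+1$ increasing points. We set $\SC(0)=-1$. Two facts follow directly from the definitions. First, if $Q_\nu\to Q$ pointwise, then
\begin{equation}
\label{eq:lsc}
\SC(Q)\le\liminf_\nu\SC(Q_\nu).
\end{equation}
Second, if $Q$ is an indefinite integral of $q$, or a sequence with successive differences $q$, then
\begin{equation}
\label{eq:rolle}
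\SC(Q)\le\SC(q)+1,\qquad 2P(Q)-1\le\SC(q).
\end{equation}

We write $W(\cdot)$ for the Wronskian. If $f>0$ and $g$ are smooth, $V=(\log f)''$ and $\rho=g/f$, then
\begin{equation}
\label{eq:wronskian}
W(f,f',g)=f^3\,W(1,f'/f,\rho)=f^3(V\rho''-V'\rho').
\end{equation}
In particular, $W(f,f',tf)=-f^3V'$. The first lemma is a form of the theorem of \citet{polya}.

\begin{lemma}
\label{lem:polya}
Let $u_1,\dots,u_n$ be real-analytic on $\R$, and suppose that $W_k=W(u_1,\dots,u_k)$ has no real zero for $2\le k\le n$. If $g$ lies in $\spn(u_1,\dots,u_n)$ but not in $\spn(u_1,u_2)$, then $W(u_1,u_2,g)$ has at most $n-3$ real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $\ell\ge3$ be the least index with $g\in\spn(u_1,\dots,u_\ell)$, and put $Y_k=W(u_1,\dots,u_k,g)$. Then $Y_{\ell-1}$ is a nonzero multiple of $W_\ell$ and has no zeros. Jacobi's identity $W(W_{k+1},Y_k)=W_kY_{k+1}$ gives
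\[
\Big(\frac{Y_k}{W_{k+1}}\Big)'=\frac{W_kY_{k+1}}{W_{k+1}^2},\qquad 2\le k\le\ell-2 .
\]
By Rolle's theorem, $Y_k$ has at most one more zero than $Y_{k+1}$. So $Y_2$ has at most $\ell-3$ zeros.
\end{proof}

The next lemma settles the case of a common curvature. We state it for a general $g$ because Appendix~\ref{a:heights} needs this form.

\begin{lemma}
\label{lem:common}
Let $f(t)=\sum_{k=1}^re^{b_kt+c_k}$, where $r\ge2$ and the $b_k$ are distinct. Let
\[
E=\spn\{e^{b_kt},\,te^{b_kt}:1\le k\le r\}.
\]
If $g\in E$ is not in $\spn(f,f')$, then $W(f,f',g)$ has at most $2r-3$ real zeros, counted with multiplicity. In particular, the same is true of $V'=(\log f)'''$.
\end{lemma}

\begin{proof}
Consider the list
\[
f,\ f',\ \dots,\ f^{(r-1)},\ te^{b_1t},\ \dots,\ te^{b_rt}.
\]
For $k\le r$, the Wronskian of the first $k$ entries is $\det(f^{(i+j)}(t))_{0\le i,j<k}$. This is the Gram determinant of $1,x,\dots,x^{k-1}$ for the positive measure $\sum_\ell e^{b_\ell t+c_\ell}\delta_{b_\ell}$. The measure has $r$ atoms, so the determinant is positive. In particular, the first $r$ entries span the same space as $e^{b_1t},\dots,e^{b_rt}$.

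For $1\le j\le r$, the first $r+j$ entries therefore form a basis of the solutions of
\[
\prod_{\ell\le j}\Big(\frac{d}{dt}-b_\ell\Big)^2\prod_{\ell>j}\Big(\frac{d}{dt}-b_\ell\Big)u=0 .
\]
This equation has order $r+j$, so their Wronskian has no zero. Now apply Lemma~\ref{lem:polya} with $n=2r$. For the last claim, take $g=tf$ in \eqref{eq:wronskian}.
\end{proof}

We next turn to smoothing. Let $K_\tau$ be the centered Gaussian density of variance $\tau>0$. Call $G=e^\varphi$ \emph{admissible} if $\varphi\in C^2(\R)$, if $\varphi(y)\le A(1+|y|)$ for some $A$, and if $\varphi''$ is an indefinite integral of a polynomially bounded, right-continuous function $\varphi'''$ with finitely many discontinuities. Mixtures and positive exponential sums are admissible, since each ratio $G^{(j)}/G$ is then a weighted average of finitely many polynomials.

\begin{lemma}
\label{lem:smooth}
If $G$ is admissible, then $\SC\big((\log(G*K_\tau))'''\big)\le\SC\big((\log G)'''\big)$.
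\end{lemma}

\begin{proof}
Let $n=\SC(\varphi''')$, which we may assume finite. If $n=-1$, then $\log G$ and $\log(G*K_\tau)$ are both polynomials of degree at most two. So assume $n\ge0$. Put $\psi(y)=\varphi(y)-y^2/(2\tau)$. For continuous, polynomially bounded $u$, define the real-analytic function
\[
Tu(x)=\int_\R e^{xy+\psi(y)}u(y)\,dy ,
\]
and let $f=T1$. Then $(G*K_\tau)(t)=K_\tau(t)f(t/\tau)$, so it suffices to show that $(\log f)'''$ has at most $n$ zeros. Differentiation and integration by parts give
\begin{equation}
\label{eq:parts}
f'=Ty,\qquad xf=-T\psi'.
\end{equation}

We use Laguerre's rule: if $u\not\equiv0$, then $Tu$ has at most $\SC(u)$ real zeros, counted with multiplicity. This is clear when $\SC(u)=0$. If $0<\SC(u)<\infty$, choose $y_0$ at a change of sign, so that $(y-y_0)u$ has one sign change fewer. Since $(e^{-xy_0}Tu)'=e^{-xy_0}T((y-y_0)u)$, the rule follows from Rolle's theorem by induction.

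Split $\R$ into consecutive intervals $I_0,\dots,I_n$ such that, on each, $\varphi'''$ has weakly constant sign and is nonzero on a set of positive measure. Let $h_j$ be a second indefinite integral of $\varphi'''\mathbf 1_{I_j}$. For $-1\le k\le n$, consider a combination
\[
u=\alpha+\beta y+\sum_{j=0}^k\xi_jh_j
\]
whose coefficients are not all zero. Then $u\not\equiv0$. Also $\SC(u'')\le k$, so $\SC(u)\le k+2$ by \eqref{eq:rolle}. By Laguerre's rule, no nontrivial combination of the $k+3$ functions $f,f',Th_0,\dots,Th_k$ vanishes to order $k+3$ at any point. Hence their Wronskian has no zero.

The function $\psi'-\sum_{j=0}^nh_j$ is affine. By \eqref{eq:parts}, $xf+\sum_{j=0}^nTh_j$ therefore lies in $\spn(f,f')$. We can now apply Lemma~\ref{lem:polya} to the $n+3$ functions $f,f',Th_0,\dots,Th_n$ with $g=xf$. It shows that $W(f,f',xf)=-f^3(\log f)'''$ has at most $n$ zeros.
\end{proof}

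The last lemma is the variation diminishing property of uniform B-splines, proved by subdivision as in \citet{lane}.

\begin{lemma}
\label{lem:sample}
Let $\varphi\in C^3(\R)$, and let $\Delta_h^3\varphi$ be its third forward difference with step $h$, restricted to $h\Z$. Then $\SC(\Delta_h^3\varphi)\le\SC(\varphi''')$.
\end{lemma}

\begin{proof}
Passing to a subsequence does not increase $\SC$. Neither does replacing a sequence $(x_i)$ by $(x_i+x_{i+1})$. Indeed, each sum is zero or has the sign of one of its terms, so it can be inserted between them without adding a sign change, and the original terms can then be deleted.

Start with the values of $\varphi'''$ on $2^{-k}h\Z$. Add neighbors three times, and restrict to the grid of twice the mesh. After $k$ such rounds, the value at $t\in h\Z$ is
\[
\sum_{0\le i_1,i_2,i_3<2^k}\varphi'''\big(t+2^{-k}h(i_1+i_2+i_3)\big).
\]
This sequence has at most $\SC(\varphi''')$ sign changes. Multiplied by $(2^{-k}h)^3$, it converges to
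\[
\int_{[0,h]^3}\varphi'''(t+s_1+s_2+s_3)\,ds=\Delta_h^3\varphi(t).
\]
The claim follows from \eqref{eq:lsc}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:count}: upper bound.}\quad
We show by induction on $r$ that
\begin{equation}
\label{eq:main}
\SC\big((\log F)'''\big)\le4r-2m-3 .
\end{equation}
By \eqref{eq:rolle}, this gives the bound on $P(\kappa)$. The successive differences of $S_h^F$ are the values of $\Delta_h^3\log F$, so Lemma~\ref{lem:sample} then gives the bound on $P(S_h^F)$.

If $r=m=1$, both sides of \eqref{eq:main} equal $-1$. If $r=m\ge2$, the claim follows from \eqref{eq:V} and Lemma~\ref{lem:common}. Suppose that $m<r$. Let $\tau$ be the smallest of the variances $1/(2a_k)$, and let $J$ be the set of indices attaining it. Then
\[
F=G*K_\tau+\sum_{j\in J}w_jK_\tau(\cdot-C_j),
\]
where the $w_j$ are positive and the $C_j$, $j\in J$, are distinct. The function $G$ is a mixture of $r-|J|$ components with variances $1/(2a_k)-\tau$, and exactly $m$ of them have the smallest curvature.

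Let $B$ be the cubic B-spline supported on $[-2,2]$. It is $C^2$ and positive on $(-2,2)$, and $B'''$ equals $1,-3,3,-1$ on the four successive unit intervals. For small $\epsilon>0$ the intervals $[C_j-2\epsilon,C_j+2\epsilon]$ are disjoint. Define $A_j=A_j(\epsilon)>0$ and $G_\epsilon$ by
\[
\int_\R G(y)\big(e^{A_jB((y-C_j)/\epsilon)}-1\big)\,dy=w_j,\qquad
G_\epsilon(y)=G(y)\exp\sum_{j\in J}A_jB\Big(\frac{y-C_j}{\epsilon}\Big).
\]
The integral increases continuously from $0$ to $\infty$ with $A_j$, so $A_j$ exists. Moreover $A_j\to\infty$ as $\epsilon\to0$, and $G_\epsilon$ is admissible.

Outside the small intervals, $(\log G_\epsilon)'''=(\log G)'''$. Since $(\log G)'''$ is locally bounded, the signs of $(\log G_\epsilon)'''$ inside each interval are $+,-,+,-$ once $\epsilon$ is small. Thus the sign sequence of $(\log G_\epsilon)'''$ arises from that of $(\log G)'''$ by deleting entries and inserting $|J|$ blocks $+,-,+,-$.

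Each block adds at most four sign changes. It has three internal changes. If it also creates a change at both ends, then its neighbors are $-$ and $+$, which already contributed one change. If the sequence was empty, the count goes from $-1$ to $3$. By the induction hypothesis and Lemma~\ref{lem:smooth},
\[
\SC\big((\log(G_\epsilon*K_\tau))'''\big)\le4(r-|J|)-2m-3+4|J|=4r-2m-3 .
\]
Finally, $G_\epsilon-G$ is nonnegative and consists of mass $w_j$ within distance $2\epsilon$ of each $C_j$. So $G_\epsilon*K_\tau$ and its derivatives converge pointwise to $F$ and its derivatives. Now \eqref{eq:main} follows from \eqref{eq:lsc}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:count}: sharpness.}\quad
Order the curvatures so that $a_1=\dots=a_m=a$ are the smallest. Choose distinct points $y_k<1$ for $k>m$, and put
\[
q_k(y)=-a(y-k)^2\quad(k\le m),\qquad
q_k(y)=q_1(y)+\eta-(a_k-a)(y-y_k)^2\quad(k>m).
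\]
For small $\eta>0$, the intervals $\{q_k\ge q_1\}$ with $k>m$ are disjoint and lie in $(-\infty,1)$. Then $Q=\max_kq_k$ has $(m-1)+2(r-m)=2r-m-1$ corners, and its slope jumps upward at each.

The mixture $F_L(t)=\sum_k\exp(L^2q_k(t/L))$ has the required curvatures for every $L>0$. With $R_L(t)=L^2Q(t/L)$, we have $0\le\log F_L-R_L\le\log r$. Hence, uniformly in $t$ and $L$,
\[
S_h^{F_L}(t)=\int(h-|s-t|)_+\,dR_L'(s)+O(1).
\]
The measure $dR_L'$ is the sum of a density bounded by $2\max_ka_k$ and an atom at $Ly$ for each corner $y$ of $Q$. Each atom has positive mass proportional to $L$.

Fix $y$, and evaluate $S_h^{F_L}$ at a grid point nearest to $Ly$. As $L\to\infty$, the value tends to infinity if $y$ is a corner and stays bounded otherwise. Choosing other points before, between and after the corners gives $P(S_h^{F_L})\ge2r-m-1$ for large $L$. The log-curvature of $F_L$ takes the value $S_h^{F_L}(t)/h^2$ within distance $h$ of $t$, and the chosen points are at distances of order $L$ from one another. So the log-curvature also has at least $2r-m-1$ peaks. \hfill$\square$

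\section{Proof Details for Section \ref{s:heights}}
\label{a:heights}

We work with $f$ and $V$ from \eqref{eq:V}, and put $n=2r-3$. Let $\Theta\subset\R^{2r}$ be the convex open set of parameters $\theta=(b_k,c_k)_{k\le r}$ with $b_1<\dots<b_r$. Let $U\subset\Theta$ be the set on which $V'$ has $n$ distinct zeros $t_1<\dots<t_n$.

By Lemma~\ref{lem:common}, these zeros are simple and there are no others. It follows that $\theta\in U$ if and only if $\SC(V')\ge n$, that $U$ is open, and that the $t_j$ are real-analytic on $U$. Since $V$ is positive and tends to $0$ at $\pm\infty$, its critical values lie in the convex open set
\[
Z=\{v\in(0,\infty)^n: v_1>v_2<v_3>\dots<v_n\}.
\]
Define $\Phi:U\to Z\times\R^3$ by
\[
\Phi(\theta)=\big(V(t_1),\dots,V(t_n);\ t_1,\ \log f(t_1),\ (\log f)'(t_1)\big).
\]
We show in turn that $\Phi$ is locally invertible, that it is proper, and that $U$ is connected.

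\begin{lemma}
\label{lem:local}
The derivative of $\Phi$ is invertible at every point of $U$.
\end{lemma}

\begin{proof}
A tangent vector $(\dot b_k,\dot c_k)$ changes $f$ at the rate $g=\sum_k(\dot b_kt+\dot c_k)e^{b_kt+c_k}$. This identifies the tangent space with the space $E$ of Lemma~\ref{lem:common}. The rate of change of $\log f$ is $\rho=g/f$. Since $V'(t_j)=0$, the rate of change of $V(t_j)$ is $\rho''(t_j)$.

Suppose that $g$ lies in the kernel of the derivative. Then $\rho''(t_j)=0$ for all $j$. By \eqref{eq:wronskian}, for every real $\alpha$ the function
\[
W(f,f',g-\alpha tf)=f^3\big(V\rho''-V'(\rho'-\alpha)\big)
\]
vanishes at $t_1,\dots,t_n$. Pick a point at which $V'\ne0$, and choose $\alpha$ so that the function vanishes there too. It now has $2r-2$ zeros, so Lemma~\ref{lem:common} forces $g-\alpha tf\in\spn(f,f')$. That is,
\[
\rho=\alpha t+\beta+\xi(\log f)'
\]
for some constants $\beta$ and $\xi$.

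Differentiating the equation $V'(t_1)=0$ shows that $t_1$ changes at the rate $-\rho'''(t_1)/V''(t_1)=-\xi$. Hence $\xi=0$. The last two coordinates of $\Phi$ then change at the rates $\rho(t_1)$ and $\rho'(t_1)$, so $\alpha=\beta=0$. Thus the derivative is injective, and both spaces have dimension $2r$.
\end{proof}

\begin{lemma}
\label{lem:proper}
If $\theta_\nu\in U$ and $\Phi(\theta_\nu)$ converges in $Z\times\R^3$, then a subsequence of $\theta_\nu$ converges in $U$.
\end{lemma}

\begin{proof}
Write $f_\nu$, $V_\nu$ and $t_j^\nu$ for the objects attached to $\theta_\nu$, and let $v\in Z$ be the limit of the critical values. The maximum of $V_\nu$ is a critical value, so the $V_\nu$ are uniformly bounded. The last three coordinates of $\Phi(\theta_\nu)$ are also bounded. Taylor's formula therefore gives $|\log f_\nu(t)|\le A(1+t^2)$, with $A$ independent of $\nu$ and $t$.

The function $f_\nu$ is the Laplace transform of the measure $\sigma_\nu=\sum_ke^{c_k^\nu}\delta_{b_k^\nu}$. These measures have mass at least $e^{-A}$, and for every $R>0$ the integrals
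\[
\int e^{R|x|}\,d\sigma_\nu(x)\le f_\nu(R)+f_\nu(-R)
\]
are bounded in $\nu$. Along a subsequence, $\sigma_\nu$ thus converges weakly to a nonzero measure $\sigma$ supported on $r'\le r$ points. The same bounds show that $f_\nu$ and all its derivatives converge locally uniformly to the Laplace transform $f$ of $\sigma$ and its derivatives. Put $V=(\log f)''$, which tends to $0$ at $\pm\infty$.

For large $\nu$ we have $V_\nu\ge\frac12\min_jv_j>0$ on $[t_1^\nu,t_n^\nu]$. If $t_n^\nu$ were unbounded, then $V$ would obey this bound on a half-line, which is impossible. Passing to a further subsequence, we get $t_j^\nu\to t_j$ with $V'(t_j)=0$ and $V(t_j)=v_j$. Consecutive values $v_j$ are different, so $t_1<\dots<t_n$.

Since $V(t_1)>0$, we have $r'\ge2$. Lemma~\ref{lem:common} gives $2r-3\le2r'-3$, so $r'=r$. Small disjoint neighborhoods of the $r$ atoms of $\sigma$ then eventually contain exactly one atom of $\sigma_\nu$ each. Hence the locations and masses of the atoms converge, and $\theta_\nu$ converges in $\Theta$. The limit lies in $U$ because $V'$ has $n$ distinct zeros.
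\end{proof}

\begin{lemma}
\label{lem:connected}
The set $U$ is nonempty and connected.
\end{lemma}

\begin{proof}
For $s\ge0$, let $\theta^s$ be obtained from $\theta$ by replacing each $c_k$ with $c_k-sb_k^2/2$. Write $f_s$ and $V_s$ for the corresponding functions. If $s<s'$, then $f_s=f_{s'}*K_{s'-s}$, so Lemma~\ref{lem:smooth} gives $\SC(V_s')\le\SC(V_{s'}')$. Therefore the open sets
\[
U_s=\{\theta\in\Theta:\theta^s\in U\}
\]
increase with $s$.

These sets cover $\Theta$. To see this, note that $V_s(sy)$ is the variance of the law that gives $b_j$ a probability proportional to $\exp(c_j-s(b_j-y)^2/2)$. Let $s\to\infty$. For $y=b_k$, the law concentrates on $b_k$ and the variance tends to $0$. For $y=(b_k+b_{k+1})/2$, it concentrates on $b_k$ and $b_{k+1}$ in the ratio $e^{c_k}:e^{c_{k+1}}$, and the variance has a positive limit. So $P(V_s)\ge r-1$ for large $s$, and \eqref{eq:rolle} gives $\theta^s\in U$. In particular, $U$ is nonempty.

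Now let $\theta_0,\theta_1\in U$. The segment joining them is a compact subset of $\Theta$, so it lies in some $U_s$. Its image under $\theta\mapsto\theta^s$ is a path in $U$ from $\theta_0^s$ to $\theta_1^s$. Since the sets $U_s$ increase, the paths $s'\mapsto\theta_i^{s'}$, $0\le s'\le s$, also stay in $U$. Together these three paths join $\theta_0$ to $\theta_1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:heights}.}\quad
By Lemmas~\ref{lem:local} and~\ref{lem:proper}, $\Phi$ is a proper local diffeomorphism. Its domain is nonempty and its target is connected, so it is a covering map. The target is convex, hence simply connected, and the domain is connected by Lemma~\ref{lem:connected}. Therefore $\Phi$ is a bijection. Its inverse is real-analytic by the inverse function theorem.

Since $\log F=\log f-at^2$, the conditions of the theorem say exactly that $\theta\in U$ and
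\[
\Phi(\theta)=\big(z_1+2a,\dots,z_n+2a;\ t^*,\ y_0+a(t^*)^2,\ y_1+2at^*\big).
\]
This equation has exactly one solution. By Lemma~\ref{lem:common}, the resulting $\kappa$ has no other critical points. \hfill$\square$

\end{document}
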